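# Parallel reductions of real linear programs to one zero-sum game: cubic size is optimal up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler reduced a linear program to one zero-sum game of linear size when the data are algebraic, and to linearly many games when they are real. We determine, up to polylogarithmic factors, how large a single game must be for real data when the reduction is deterministic and runs in polylogarithmic parallel time, using arithmetic and sign tests. For $n$ constraints and $n$ variables the answer is $n^3$. In an explicit game with $O(n^3\log n)$ strategies, every optimal column strategy contains an optimal solution or a Farkas certificate. Conversely, every such reduction that works for all equilibria needs $n^3/\mathrm{polylog}(n)$ strategies, even to decide feasibility. No complexity assumption is used. For data given by $d\le n^2$ real parameters, through quadratic polynomials with $O(n)$-bit integer coefficients, both bounds become $nd$ up to polylogarithmic factors.

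**Keywords** Linear programming · Zero-sum games · Minimax theorem · Strict complementarity · Parallel algebraic computation · Lower bounds

## 1 Introduction

This paper asks how large a zero-sum game must be in order to solve a given linear programming (LP) problem. We work with the primal–dual pair

$$\min\{c^{\mathsf T}x \mid Ax\ge b,\ x\ge0\},\qquad \max\{b^{\mathsf T}y\mid A^{\mathsf T}y\le c,\ y\ge 0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$. We write $e$ for a vector of ones and $e_j$ for a unit vector. In a game with matrix $G$ the payoff goes to the column player, so an *equilibrium* is a triple $(x,y,v)$ with

$$Gx\ge ve,\quad G^{\mathsf T}y\le ve,\quad x\ge0,\quad y\ge0,\quad e^{\mathsf T}x=e^{\mathsf T}y=1.\tag{2}$$

The *size* of the game is its number of rows plus its number of columns.

**Theorem 1** (Minimax Theorem, von Neumann 1928) *Every game has an equilibrium. If $G$ is skew symmetric, then $v=0$.*

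Dantzig (1951) associated with (1) the skew-symmetric matrix

$$P=\begin{pmatrix}0&A&-b\\-A^{\mathsf T}&0&c\\ b^{\mathsf T}&-c^{\mathsf T}&0\end{pmatrix}$$

of order $\ell=m+n+1$, and observed that some equilibria of this game leave (1) unresolved. Adler (2013) repaired the reduction in two ways. His Karp-type reduction uses one game of linear size. It needs an a priori bound on a solution, which he could compute only for algebraic data. His Cook-type reduction accepts real data, but solves linearly many games one after another. The single games of Brooks and Reny (2023), von Stengel (2024) and Adler and von Stengel (2026) also return Farkas certificates, and all of them need such a bound. For real data, the last of these papers uses up to $m+n$ games.

Adler asked that a reduction be strongly polynomial. A strongly polynomial algorithm for LP has since been announced (OpenAI 2026; see also Li et al. 2026), and with it such a reduction could solve (1) without any game. Adler and von Stengel (2026, Sect. 7.1) therefore require, for rational data, that the game be built and the answer recovered in polylogarithmic parallel time.

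We impose the corresponding requirement for real data and find the size of the best single game up to polylogarithmic factors. For $m=n$ it is $n^3$. Thus the single-game theorem extends to all real data under this stricter notion of reduction. Its linear size does not extend, and no parallel reduction improves the exponent of our construction.

## 2 Problem setup, and summary of the results

Logarithms are to base 2. Call $z\in\mathbb R^\ell$ *strict* if

$$z\ge0,\qquad Pz\ge0,\qquad z+Pz>0 .$$

It is well known that a strict vector resolves (1).

**Lemma 2** *Let $z=(y,x,t)$ be strict.*

(a) *If $t>0$, then $x/t$ and $y/t$ are strictly complementary optimal solutions of (1).*

(b) *If $t=0$, then $y$ certifies that the primal is infeasible, or $x$ certifies that the dual is infeasible.*

*Proof* We have $Pz=(Ax-bt,\ ct-A^{\mathsf T}y,\ b^{\mathsf T}y-c^{\mathsf T}x)$, so (a) follows from weak duality. If $t=0$, then $Ax\ge0$, $A^{\mathsf T}y\le0$ and $b^{\mathsf T}y>c^{\mathsf T}x$. Hence $b^{\mathsf T}y>0$ or $c^{\mathsf T}x<0$. □

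The size of the game will depend on the number of real parameters in the data. The *norm* of a polynomial is the sum of the absolute values of its coefficients. For positive integers $d,\Delta,h$, the data have *type* $(d,\Delta,h)$ if there is a point $\theta\in\mathbb R^d$ such that each entry of $A,b,c$ is the value at $\theta$ of an integer polynomial of degree at most $\Delta$ and norm at most $2^h$. Arbitrary real data with at most $N$ nonzero entries have type $(N,1,1)$. The reduction is given neither $\theta$ nor the polynomials.

For $K\ge1$ we define a game $G_K$. Its columns correspond to the coordinates of vectors $z^1,\dots,z^K\in\mathbb R^\ell$ and to scalars $u_1,\dots,u_K$. With the convention $u_{K+1}=0$, its rows are the linear forms

$$Pz^k+u_{k+1}e\qquad(k=1,\dots,K),\tag{3a}$$

$$(P+I)z^k+(u_{k+1}-u_k)e\qquad(k=1,\dots,K),\tag{3b}$$

$$8\ell^2K\,u_1-\sum_{k=1}^K e^{\mathsf T}z^k.\tag{3c}$$

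The game has $2\ell K+1$ rows and $(\ell+1)K$ columns. Apart from the single entry $8\ell^2K$, each payoff is $0$, $\pm1$, or plus or minus an entry of the data.

**Theorem 3** (Upper bound) *Let the data have type $(d,\Delta,h)$, and let $K\ge 22\,d\log(\ell\Delta)+2\log h$. In every optimal column strategy of $G_K$ some $u_k$ is positive, and for the largest such $k$ the vector $z^k$ is strict.*

For the lower bound we consider only the question of whether

$$Ax\ge b,\quad x\ge0\qquad(A\in\mathbb R^{n\times n})\tag{4}$$

is feasible.

A *test tree* is a finite rooted tree in which each inner node holds a list of real polynomials and has one child for each vector of their signs. It has *parameters* $(R,D)$, where $R\ge1$ and $D\ge2$, if each path contains at most $R$ tests and each test lists at most $D$ polynomials, all of degree at most $D$.

An *$(R,D,S)$-reduction* is a test tree with parameters $(R,D)$ that has, in addition, exactly one *call node* on each path from the root to a leaf. It works as follows.

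- Above the call node, the variables of the polynomials are the entries of $A$ and $b$.
- The call node holds a game of size at most $S$, whose payoffs are quotients of polynomials of degree at most $D$ in these entries. An oracle returns an equilibrium.
- Below the call node, the polynomials may involve both the data and the equilibrium. Each leaf is labelled "feasible" or "infeasible".

The reduction is *correct* on an instance if the denominators at the call node it reaches are nonzero and every equilibrium leads to the right label. We put

$$\Lambda=R\log(nD).$$

**Theorem 4** (Lower bound) *There is an absolute constant $\kappa>0$ with the following property. For all $n,R,D$ and every integer $d$ with $2\le d\le(\kappa n/\Lambda)^2$, there is a family of systems (4), each of type $(d,2,n)$ and with $O(n+d)$ nonzero entries, such that every $(R,D,S)$-reduction that is correct on the family satisfies*

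$$S\ge \kappa\,\frac{nd}{\log d}.$$

This model covers parallel algebraic computation. Suppose the work before and after the call is done by a circuit of total depth $\tau$ with $W\ge n$ gates, using real constants, the binary operations $+,-,\times,\div$ and sign gates. Once the signs of the earlier gates are fixed, a gate at depth $j$ computes a quotient of polynomials of degree at most $2^j$. Its sign is that of the numerator times the denominator. Testing all gates level by level gives a reduction with

$$\Lambda=O\big(\tau(\tau+\log W)\big).\tag{5}$$

We call the reduction *parallel* if $W$ is polynomial and $\tau$ is polylogarithmic in $n$. Such a reduction can, for example, compute ranks and solve linear equations, both before and after the call.

**Corollary 5** *For $m=n$ and arbitrary real data, there is a parallel reduction of (1) to one game of size $O(n^3\log n)$, and every parallel reduction of (4) to one game has size at least $n^3/\mathrm{polylog}(n)$. For data of type $(d,2,n)$ with $2\le d\le n^2$, the corresponding bounds are $O(nd\log n)$ and $nd/\mathrm{polylog}(n)$.*

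*Proof* Arbitrary data have type $(n^2+2n,1,1)$. The game $G_K$ is formed by copying entries and changing signs, and the last positive $u_k$ is found in logarithmic depth. So Theorem 3 and Lemma 2 give the upper bounds. For a parallel reduction, $\Lambda$ is polylogarithmic by (5). For large $n$, apply Theorem 4 with $\min\{d,\lfloor(\kappa n/\Lambda)^2\rfloor\}$ in place of $d$, taking $d=n^2$ for arbitrary data. □

Theorem 3 is proved in Sect. 3 and Theorem 4 in Sect. 4. In Subsect. 4.3 we deduce that the solution bound used by the earlier single games cannot be computed in polylogarithmic parallel time for real data.

## 3 Reduction of LP problems to a single game

Adler and von Stengel (2026, Remark 2) force a strict vector by requiring $z+Pz\ge ue$, where the margin $u>0$ must be known in advance to be small enough. The game $G_K$ chains $K$ relaxed copies of this requirement. Copy $k$ has margin $u_k$ and may violate its constraints by $u_{k+1}$, which then becomes the margin of the next copy. We show that the violations can be made to vanish within $K$ steps.

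Let $Z$ be the polytope of all $(z,u,r)\in\mathbb R^{\ell+2}$ with

$$z\ge0,\quad e^{\mathsf T}z\le1,\quad 0\le u\le 1,\quad 0\le r\le1,\quad Pz+re\ge0,\quad (P+I)z+(r-u)e\ge0 .$$

For $u\in[0,1]$ let $\psi(u)$ be the least $r$ such that $(z,u,r)\in Z$ for some $z$. Since $(0,u,u)\in Z$, we have $0\le\psi(u)\le u$. The graph of $\psi$ is the lower boundary of the projection of $Z$ to the $(u,r)$-plane. Hence $\psi$ is convex and piecewise linear, and each linear piece joins the projections of two vertices of $Z$.

**Proposition 6** *Let $\bar u_1=1/(8\ell^2)$ and $\bar u_{k+1}=\psi(\bar u_k)$. Under the hypotheses of Theorem 3, $\bar u_{K+1}=0$.*

The proof rests on two lemmas. The first derives from the Minimax Theorem that the violation is at most quadratic in the margin, with a constant that does not depend on the data.

**Lemma 7** *If $0<u\le1/\ell$, then $\psi(u)\le\ell^2u^2$.*

*Proof* Put $a=\ell u\le1$ and fix $j\in\{1,\dots,\ell\}$. The matrix $P+a(ee_j^{\mathsf T}-e_je^{\mathsf T})$ is skew symmetric. By Theorem 1 there is $x\ge0$ with $e^{\mathsf T}x=1$ and

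$$Px\ge ae_j-ax_je .$$

In particular $(Px)_j\ge a(1-x_j)\ge0$. Let $z^{(j)}=x$ if $x_j\le a$, and $z^{(j)}=(a/x_j)x$ otherwise. In both cases $e^{\mathsf T}z^{(j)}\le1$ and $Pz^{(j)}\ge-a^2e$.

Moreover $(z^{(j)}+Pz^{(j)})_j\ge a$. In the first case this quantity is at least $x_j+a(1-x_j)\ge a$. In the second case $z^{(j)}_j=a$ and $(Pz^{(j)})_j\ge0$.

Let $z$ be the average of $z^{(1)},\dots,z^{(\ell)}$. Then $Pz\ge-a^2e$ and $z+Pz\ge(a/\ell-a^2)e$, so $(z,u,a^2)\in Z$. □

The second lemma limits how long such a rapid decrease can continue. It is a multiplicative analogue of a lemma of Goemans on geometrically decreasing subset sums (see Radzik 1998). A count of the same kind bounds dissociated sets of minors in OpenAI (2026), as reported by Li et al. (2026, Sect. 4.2).

**Lemma 8** *Let $\theta\in\mathbb R^d$, and let $E,H$ be positive integers. For $k=1,\dots,K$ let $s_k=f_k(\theta)/g_k(\theta)$, where $f_k,g_k$ are integer polynomials of degree at most $E$ and norm at most $2^H$. Suppose that $0<s_k\le\frac12s_1\cdots s_{k-1}$ for all $k$, the empty product being 1. Then*

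$$K\le 2d(\log E+4)+2\log(H+3)+4 .$$

*Proof* By induction, every $s_k$ is at most $\frac12$. For $J\subseteq\{1,\dots,K\}$ let $\pi_J=\prod_{k\in J}s_k$. Let $J\ne J'$, and suppose that the largest index $k$ at which they differ belongs to $J$. Then

$$\pi_J/\pi_{J'}\le s_k/(s_1\cdots s_{k-1})\le\tfrac12 .$$

So each $\pi_J$ exceeds the sum of all the smaller ones. The $2^{2^K}$ sums $\sum_{J\in\mathcal J}\pi_J$, taken over all families $\mathcal J$ of subsets, are therefore distinct.

After multiplication by $g_1(\theta)\cdots g_K(\theta)\neq0$, each sum is the value at $\theta$ of an integer polynomial of degree at most $KE$ and norm at most $2^{K(H+1)}$. Such a polynomial has $\binom{KE+d}{d}\le(4E(1+K/d))^d$ coefficients, and each coefficient takes at most $2^{K(H+3)}$ values. Hence

$$2^K\le K(H+3)\big(4E(1+K/d)\big)^d .$$

Take logarithms and use $\log(1+x)\le x/4+2$ for $x=K$ and for $x=K/d$. This gives $K\le K/2+2+\log(H+3)+d(\log E+4)$. □

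*Proof of Proposition 6* Suppose $\bar u_{K+1}>0$, so that $\bar u_1\ge\dots\ge\bar u_{K+1}>0$. Let $s_k$ be the right derivative of $\psi$ at $\bar u_k$. By convexity, $\psi(0)=0$ and Lemma 7,

$$0<\frac{\bar u_{k+1}}{\bar u_k}\le s_k\le\frac{\psi(2\bar u_k)-\psi(\bar u_k)}{\bar u_k}\le4\ell^2\bar u_k .$$

The lower estimate gives $\bar u_k\le\bar u_1s_1\cdots s_{k-1}$. The upper estimate then gives $s_k\le\frac12s_1\cdots s_{k-1}$.

By Cramer's rule, the coordinates of a vertex of $Z$ are quotients of determinants of order $\ell+2$ with a common denominator. Each determinant is the value at $\theta$ of an integer polynomial of degree at most $2\ell\Delta$ and norm at most $(\ell+2)!\,2^{h(\ell+2)}\le2^{4\ell^2h}$. Each $s_k$ equals $(r'-r'')/(u'-u'')$ for two vertices $(z',u',r')$ and $(z'',u'',r'')$. So Lemma 8 applies with $E=4\ell\Delta$ and $H=9\ell^2h$. Since $\ell\ge3$, it yields

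$$K\le 2d\log(\ell\Delta)+12d+4\log\ell+2\log h+12<22\,d\log(\ell\Delta)+2\log h,$$

a contradiction. □

*Proof of Theorem 3* Choose $\bar z^k$ with $(\bar z^k,\bar u_k,\bar u_{k+1})\in Z$ for $k=1,\dots,K$. Since $\bar u_{K+1}=0$, the forms (3a) and (3b) are nonnegative at this point. So is (3c), because $8\ell^2K\bar u_1=K$. After normalization we have a column strategy that guarantees a payoff of at least 0.

It follows that every optimal column strategy makes all of (3a–3c) nonnegative. If all its $u_k$ were zero, then (3c) would force all $z^k$ to be zero, which is impossible for a strategy. Let $k$ be the largest index with $u_k>0$. Then $u_{k+1}=0$, so $Pz^k\ge0$ and $z^k+Pz^k\ge u_ke>0$. □

*Remark* A symmetric game of the same order of size also suffices, by the symmetrization of Gale et al. (1950). Put $G'=G_K+ee^{\mathsf T}$ and let $(y,x,t)$ be an optimal strategy of Dantzig's game for the data $(G',e,e)$. Some strategy $x^*$ has $G'x^*\ge e$, so $e^{\mathsf T}x\le e^{\mathsf T}y\le y^{\mathsf T}G'x^*\le t$. Hence $t>0$, and $G'x\ge te$ gives $x\ne0$ and $G_Kx\ge0$. The last paragraph of the proof applies to $x$.

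## 4 A lower bound on the size of the game

We construct about $d$ systems, each an arbitrarily small perturbation of the previous one. Each system asks whether a different parameter is an integer of $\Theta(n)$ bits. The perturbations are placed where the reduction cannot detect them before its call. The oracle can then answer all the resulting games with nested sets of tight constraints. Such a chain of sets has a description of $O(S\log d)$ bits, and we show that $\Omega(nd)$ bits are needed.

### 4.1 The hard family

For $s\ge0$ let $I_s=\{0,1,\dots,2^s\}$. Let $C_s\subseteq\mathbb R^3_+$ be the cone generated by the vectors $(1,a,a^2)$ with $a\in I_s$, and let $C_s^*$ be its dual cone. The following lemma is the construction of Bogomolov et al. (2015, Lemma 1), which uses the reflection relations of Kaibel and Pashkovich (2010).

**Lemma 9** *For $s\ge1$, each of $C_s$ and $C_s^*$ is the projection of the solution set of a linear system with $O(s)$ variables, constraints and nonzero coefficients. The coefficients are integers of absolute value at most $2^{s+1}$.*

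*Proof* We have $C_0=\{\xi\mid0\le\xi_2=\xi_3\le\xi_1\}$. With $M=2^{s-1}$, we claim that

$$C_s=\{\xi+\lambda(0,2,4M)\mid \xi\in C_{s-1},\ 0\le\lambda\le M\xi_1-\xi_2\}.$$

Taking $\lambda=M\xi_1-\xi_2$ defines a linear map that sends the generator for $a$ to the generator for $2M-a$. So the right side is a convex cone that contains all generators of $C_s$, and each of its points lies on a segment between two points of $C_s$. This proves the claim, and the recursion gives the system for $C_s$. By Farkas' Lemma, transposing that system gives one for $C_s^*$. □

For real $\alpha$ put $w(\alpha)=(\alpha^2,-2\alpha,1)$. Its inner product with $(1,a,a^2)$ is $(\alpha-a)^2$, which gives two facts.

(i) For $\zeta\in C_s$ we have $w(\alpha)^{\mathsf T}\zeta\ge0$. Equality holds for some nonzero $\zeta\in C_s$ if and only if $\alpha\in I_s$.

(ii) For $\mu,\sigma\ge0$ we have $\mu w(\alpha)-\sigma e_1\in C_s^*$ if and only if $\sigma\le\mu\min_{a\in I_s}(\alpha-a)^2$.

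We use two linear conditions on a variable $\sigma\ge0$. Each occurrence has its own auxiliary variables.

- $\mathrm{In}(\alpha,\sigma)$ says that $\zeta_1=\sigma$ and $w(\alpha)^{\mathsf T}\zeta\le0$ for some $\zeta\in C_s$. It allows every $\sigma\ge0$ if $\alpha\in I_s$, and otherwise forces $\sigma=0$.
- $\mathrm{Out}(\alpha,\sigma)$ says that $\mu w(\alpha)-\sigma e_1\in C_s^*$ for some $\mu\ge0$. It allows every $\sigma\ge0$ if $\alpha\notin I_s$, and otherwise forces $\sigma=0$.

Fix positive integers $k,s,p$ and let $L=k^2$. The family has parameters $\gamma,\theta\in\mathbb R^L$, and we set $\gamma_{L+1}=0$. A double subscript $(i,j)$ stands for the index $(j-1)k+i$, also when $i=k+1$.

The system $\Sigma(\gamma,\theta)$ has nonnegative scalar variables $f_j,f_j',g_j,\mu_j,\sigma_i$ and vector variables $\xi^j\in\mathbb R^3_+$ and $\zeta^i\in C_s$. Here and in its constraints, $i$ and $j$ range over $1,\dots,k$:

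$$\mathrm{Out}(\gamma_{1,j},g_j),\quad\mathrm{In}(\gamma_{k+1,j},g_j),\quad\mathrm{In}(\gamma_{1,j},f_j),\quad\mathrm{Out}(\gamma_{k+1,j},f'_j)\quad\text{for all }j,\tag{6a}$$

$$\mu_j+e^{\mathsf T}\xi^j\le g_j\quad\text{for all }j,\tag{6b}$$

$$\textstyle\sum_j\mu_jw(\gamma_{i+1,j})-\sigma_ie_1\in C_s^*\quad\text{for all }i,\tag{6c}$$

$$\textstyle\sum_iw(\gamma_{i,j})^{\mathsf T}\zeta^i\le f_j+f_j'\quad\text{for all }j,\tag{6d}$$

$$\textstyle\sum_jw(\theta_{i,j})^{\mathsf T}\xi^j\le\sigma_i+\zeta^i_1\quad\text{for all }i,\tag{6e}$$

$$\textstyle\sum_j\xi^j\in C_p,\qquad\sum_j\xi^j_1=1.\tag{6f}$$

By Lemma 9, this system can be written in the form $Ax\ge b$, $x\ge0$ with at most $c_0(p+ks)$ rows and at most as many columns, for an absolute constant $c_0\ge1$. It has $O(p+ks+L)$ nonzero entries. Each entry is $\pm\alpha^2$ or $\pm2\alpha$ for one of the $2L$ parameters $\alpha$, or an integer of absolute value at most $2^{\max(p,s)+1}$.

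For $1\le q\le L$, we say that $\gamma$ is *at stage $q$* if $\gamma_1,\dots,\gamma_q\notin I_s$ and $\gamma_{q+1},\dots,\gamma_L\in I_s$.

**Proposition 10** *If $\gamma$ is at stage $q$, then $\Sigma(\gamma,\theta)$ is feasible if and only if $\theta_q\in I_p$.*

*Proof* Write $q=(j^*-1)k+i^*$ with $1\le i^*,j^*\le k$. The conditions (6a) have the following effect.

- If $j<j^*$, then $\gamma_{k+1,j}\notin I_s$. So $g_j=0$ and $f'_j$ can be arbitrarily large.
- If $j>j^*$, then $\gamma_{1,j}\in I_s$. So $g_j=0$ and $f_j$ can be arbitrarily large.
- If $j=j^*$, then $\gamma_{1,j}\notin I_s$ and $\gamma_{k+1,j}\in I_s$. So $g_j$ can be arbitrarily large and $f_j=f_j'=0$.

Thus (6b) says only that $\mu_j$ and $\xi^j$ vanish for $j\ne j^*$, and (6d) is a restriction only for $j=j^*$.

By (ii), condition (6c) forces $\sigma_i=0$ for $i\ge i^*$. It allows arbitrary values of the $\sigma_i$ with $i<i^*$ once $\mu_{j^*}$ is large. By (i), condition (6d) forces $\zeta^i=0$ for $i\le i^*$ and allows arbitrary values of the $\zeta^i_1$ with $i>i^*$.

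Hence (6e) can be met for all $i\ne i^*$, whatever $\xi^{j^*}$ is. For $i=i^*$ it reads $w(\theta_q)^{\mathsf T}\xi^{j^*}\le0$. By (i), this is compatible with (6f) exactly when $\theta_q\in I_p$. □

### 4.2 Counting the answers of the oracle

We count connected components, as in Ben-Or (1983). We also use the observation, central to Mulmuley (1999), that a fast parallel algebraic computation cuts a low-dimensional family of inputs into few pieces.

The tool is a theorem of Basu et al. (2005). For $N$ polynomials of degree at most $D$ on $\mathbb R^V$, the sets on which their sign vector takes its various values have, in total, at most

$$\sum_{j=0}^V\binom Nj4^jD(2D-1)^{V-1}\le(10ND)^V$$

connected components.

**Lemma 11** *In a test tree on $\mathbb R^V$ with parameters $(R,D)$, the sets of inputs that reach the individual leaves have at most $(10RD^2)^{V(R+1)}$ connected components in total.*

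*Proof* At most $(10D^2)^V$ children of any node are reached, so at most $(10D^2)^{VR}$ leaves are reached. The inputs that reach one leaf are defined by the signs of at most $RD$ polynomials, and so form at most $(10RD^2)^V$ components. □

*Proof of Theorem 4* All implied constants below are absolute and independent of $\kappa$, which is taken sufficiently small. The hypothesis gives $\Lambda\le\kappa n$, so $R\le n$ and $n\ge1/\kappa$. We may assume $S\le n^3$, since otherwise the bound holds. Put

$$k=\lfloor\sqrt{d/2}\rfloor,\quad L=k^2,\quad B=(40RD^2)^{R+1},\quad s=\lceil\log(4LB)\rceil,\quad p=\lfloor n/(2c_0)\rfloor .$$

Then $d/8\le L\le d/2$ and $s=O(\Lambda)$. Since $k\le\kappa n/\Lambda$, we have $ks\le p$ for small $\kappa$. After padding with zero rows and columns, the systems $\Sigma(\gamma,\theta)$ have the form (4). They have type $(d,2,n)$ and $O(n+d)$ nonzero entries.

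Take a reduction that is correct on all these systems, and substitute their entries into its polynomials. The part above the call nodes becomes a test tree $\mathcal T$ in the variables $(\gamma,\theta)$ with parameters $(R,2D)$. Its leaves are the call nodes.

*Step 1: near many grid points the game is continuous.* Let $\Omega=I_s^L\times I_p^L$. Call $\omega\in\Omega$ *good* if all points of some open neighbourhood of $\omega$ in $\mathbb R^{2L}$ reach the same call node. We show that at least half of $\Omega$ is good by moving one coordinate at a time (compare Koiran 1995).

Choose $\eta\in(0,1)^{2L}$ such that no polynomial of $\mathcal T$ vanishes at a point of $\Omega+\eta$ unless it vanishes identically. This is possible because $\mathcal T$ and $\Omega$ are finite. If $\omega$ and $\omega+\eta$ follow the same path, then each polynomial on that path is either identically zero or nonzero at $\omega$. In that case $\omega$ is good.

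Let $\omega$ be uniformly random in $\Omega$, and pass to $\omega+\eta$ by changing the coordinates in order. Condition on all coordinates of $\omega$ except the $j$th. The $j$th change then takes place on a fixed line. By Lemma 11 with $V=1$, this line splits into at most $B$ intervals, possibly single points, on each of which the path is constant. The segments $[a,a+\eta_j]$ with integer $a$ are disjoint, so fewer than $B$ of them have their ends in different intervals. As $p\ge s$, the $j$th change alters the path with probability at most $B/2^s$. The sum over all $j$ is at most $2LB/2^s\le\frac12$.

By averaging, there is $\gamma^0\in I_s^L$ for which the set $\Theta=\{\theta\in I_p^L\mid(\gamma^0,\theta)\text{ is good}\}$ has at least $2^{pL-1}$ elements. For $\theta\in\Theta$ let $U_\theta$ be the corresponding neighbourhood of $(\gamma^0,\theta)$. On $U_\theta$ the game $G(\cdot,\cdot)$ sent to the oracle has a fixed format and continuous payoffs.

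*Step 2: nested answers.* Number the inequalities in (2), of which there are at most $2S$. For a set $T$ of these numbers, let $\mathcal E_T(G)$ be the face of the equilibrium polytope of $G$ on which the inequalities in $T$ are tight. By compactness of the strategy sets, the games of a given format with $\mathcal E_T(G)\ne\emptyset$ form a closed set.

There are finitely many $T$ and finitely many $\theta\in\Theta$. We can therefore choose $\delta_1,\dots,\delta_L\in(0,1)$ one after another, each so small that the points $\gamma^q=\gamma^{q-1}+\delta_qe_q$ satisfy $(\gamma^q,\theta)\in U_\theta$ and

$$\mathcal E_T(G(\gamma^q,\theta))\ne\emptyset\ \Longrightarrow\ \mathcal E_T(G(\gamma^{q-1},\theta))\ne\emptyset\tag{7}$$

for all $T$ and all $\theta\in\Theta$. Note that $\gamma^q$ is at stage $q$.

Fix $\theta\in\Theta$. Choose a vertex of the equilibrium polytope of $G(\gamma^L,\theta)$, and let $T_L$ be its set of tight inequalities. For $q=L,\dots,2$, use (7) to choose a vertex of $\mathcal E_{T_q}(G(\gamma^{q-1},\theta))$, and let $T_{q-1}$ be its set of tight inequalities. Then $T_1\supseteq\dots\supseteq T_L$.

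Such a chain is determined by the number of its members that contain each inequality, so there are at most $(L+1)^{2S}$ chains. Hence one chain $T_1\supseteq\dots\supseteq T_L$ is shared by a set $\Theta'\subseteq\Theta$ with

$$|\Theta'|\ge2^{pL-1}(L+1)^{-2S}.\tag{8}$$

*Step 3: removing the oracle.* For each $q$, consider the following procedure with input $\theta\in\mathbb R^L$.

1. Follow $\mathcal T$ on $(\gamma^q,\theta)$ to a call node, with game $G$. Reject if $T_q$ contains a number that does not index an inequality of this game.
2. Write the inequalities in $T_q$ as equations, add the two equations of (2), and multiply through by the product of the denominators of the payoffs. Denote the resulting system in $\chi=(x,y,v)$ by $M\chi=\rho$.
3. Reject unless $\det(M^{\mathsf T}M)\neq0$ and $\chi=(M^{\mathsf T}M)^{-1}M^{\mathsf T}\rho$ satisfies (2).
4. Continue the reduction with $\chi$ as the answer of the oracle. Accept if the leaf reached is labelled "feasible".

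Suppose that all $L$ procedures accept $\theta$. Each of them has used a true equilibrium, so every $\Sigma(\gamma^q,\theta)$ is feasible. By Proposition 10, $\theta\in I_p^L$. The set accepted by all the procedures is therefore finite.

This set contains $\Theta'$. Indeed, a vertex is the unique solution of its tight constraints, so for $\theta\in\Theta'$ procedure $q$ computes the vertex chosen in Step 2. The system $\Sigma(\gamma^q,\theta)$ is feasible because $\theta_q\in I_p$, so the procedure accepts.

The entries of $M$ and $\rho$ are polynomials in $\theta$ of degree at most $2DS^2$, and $M$ has at most $S+1$ columns. So the coordinates of $\chi$ are quotients of polynomials of degree $O(DS^3)$, with common denominator $\det(M^{\mathsf T}M)$. The sign of a quotient is that of its numerator times its denominator. Since $S\le n^3$, each procedure is a test tree in $\theta$ with parameters $(R+1,(nD)^{O(1)})$.

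Run the $L\le n^2$ procedures side by side, merging their first tests, then their second tests, and so on. The result is again a test tree with parameters $(R+1,(nD)^{O(1)})$. Each point of the finite accepted set is a connected component of the set of inputs that reach its leaf. By Lemma 11,

$$|\Theta'|\le2^{c_1L\Lambda}\tag{9}$$

for an absolute constant $c_1$.

For small $\kappa$, (8), (9) and $\Lambda\le\kappa n$ give

$$2S\log(L+1)\ge pL-1-c_1L\Lambda\ge pL/2 .$$

Since $L\ge d/8$ and $L+1\le d$, we conclude that $S\ge pd/(32\log d)\ge\kappa nd/\log d$. □

### 4.3 Solution bounds for real data

Adler and von Stengel (2026, Sect. 7.2) compute a solution bound in parallel from the numerators and denominators of rational data. For real data they report knowing no strongly polynomial way to obtain one short of resolving the LP pair. Theorem 4 rules out a fast parallel way.

**Corollary 12** *Suppose that an arithmetic circuit with sign gates, of depth $\tau$ and with $W\ge n$ gates, computes from every real system (4) a number $\beta$ such that the system, if feasible, has a solution with $e^{\mathsf T}x\le\beta$. Then $\tau(\tau+\log W)=\Omega(n)$. In particular, circuits of polynomial size need depth $\Omega(\sqrt n)$.*

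*Proof* Put $\beta'=1+\beta^2\ge\beta$. In the game with matrix $(\beta'A-be^{\mathsf T},\ -b)$, a column strategy $(x,x_0)$ has payoff vector $\beta'Ax-b$. So the value is nonnegative exactly when (4) is feasible. This is a reduction with $S=2n+1$ that satisfies (5). Fix a constant $d\ge2$ with $\kappa d/\log d>3$. The conclusion of Theorem 4 fails for this $d$, so $d>(\kappa n/\Lambda)^2$, that is, $\Lambda=\Omega(n)$. □

By Cramer's rule and Hadamard's inequality, a positive lower bound on the absolute values of the nonzero $n\times n$ minors of $(A,\ -I)$ yields such a $\beta$ in logarithmic additional depth. Polynomial-size circuits for a bound on these minors therefore also need depth $\Omega(\sqrt n)$. Adler (2013, Sect. 3) asked whether a bound of this kind can be found in strongly polynomial time. Corollary 12 answers only the parallel version of his question.

*Remark* Theorem 4 concerns deterministic reductions with one call, and says nothing about several adaptive calls. Corollary 5 leaves a polylogarithmic gap. We have not shown that the size $O(mn(m+n)\log(m+n))$ given by Theorem 3 is nearly optimal when $m$ and $n$ are of very different orders.

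## References

Adler I (2013) The equivalence of linear programs and zero-sum games. Int J Game Theory 42:165–177

Adler I, von Stengel B (2026) Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930

Basu S, Pollack R, Roy M-F (2005) On the Betti numbers of sign conditions. Proc Am Math Soc 133:965–974

Ben-Or M (1983) Lower bounds for algebraic computation trees. In: Proceedings of the 15th ACM Symposium on Theory of Computing, pp 80–86

Bogomolov Y, Fiorini S, Maksimenko A, Pashkovich K (2015) Small extended formulations for cyclic polytopes. Discrete Comput Geom 53:809–816

Brooks B, Reny PJ (2023) A canonical game, 75 years in the making, showing the equivalence of matrix games and linear programming. Econ Theory Bull 11:171–180

Dantzig GB (1951) A proof of the equivalence of the programming problem and the game problem. In: Koopmans TC (ed) Activity analysis of production and allocation. Wiley, New York, pp 330–335

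Gale D, Kuhn HW, Tucker AW (1950) On symmetric games. In: Contributions to the theory of games I. Princeton University Press, Princeton, pp 81–87

Kaibel V, Pashkovich K (2010) Constructing extended formulations from reflection relations. arXiv:1011.3597

Koiran P (1995) Approximating the volume of definable sets. In: Proceedings of the 36th IEEE Symposium on Foundations of Computer Science, pp 134–141

Li Y, Tang J, Fang C (2026) Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390

Mulmuley K (1999) Lower bounds in a parallel model without bit operations. SIAM J Comput 28:1460–1509

OpenAI (2026) Strongly polynomial linear programming. Unreviewed preprint, 24 November 2026, github.com/openai/math

Radzik T (1998) Fractional combinatorial optimization. In: Du D-Z, Pardalos PM (eds) Handbook of combinatorial optimization, vol 1. Kluwer, Boston, pp 429–478

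von Neumann J (1928) Zur Theorie der Gesellschaftsspiele. Math Ann 100:295–320

von Stengel B (2024) Zero-sum games and linear programming duality. Math Oper Res 49:1091–1108
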